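# Sharp windows of inconsistency for information criteria for extremal directions in high-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butsch and Fasen-Hartmann (2026) studied information criteria for the number of extremal directions in growing dimension, assuming that the counts of the bias directions stay bounded. They suspected that the fixed-dimensional consistency results persist when these counts diverge. We determine how far this is true. Let $k$ be the number of extremes and $\hat\mu$ the mean count of the observed bias directions. We assume i.i.d. data with a continuous norm, a diverging number of observed directions, and extremal directions that have the largest counts and positive limiting frequencies. If a positive fraction of the extremes falls on bias directions, then for every distribution the BICL overestimates when $1+(e+\varepsilon)\log\log k/\log k\le\hat\mu\ll\sqrt{k/\log k}$. Likewise, the QAIC overestimates when $\hat\mu-1\gg k^{-1/3}$ and $\hat\mu-\kappa(\log k-\frac32\log\log k)\to-\infty$, where $\kappa\approx0.685$. Both windows are sharp: on either side the criterion is consistent if the bias directions are equally likely. For equally likely bias directions the BICU is always consistent, and the smallest likelihood penalty with this property is $2\log k-\log\log k-\log\log\log k$ per direction, up to a bounded term. For arbitrary bias probabilities and bounded $\hat\mu$, we give a sufficient condition for consistency of the BICU whose constant cannot be improved.

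## 1. Introduction

A basic question about a heavy-tailed random vector is which groups of its coordinates can be large together. There are exponentially many groups and few extreme observations, so a statistical procedure has to separate the relevant groups from many accidental ones. Such procedures are given by Goix, Sabourin and Clémençon (2017) and Simpson, Wadsworth and Tawn (2020); see Engelke and Ivanovs (2021) for a survey.

We work with the sparse regular variation of Meyer and Wintenberger (2021). Let $\pi$ be the Euclidean projection onto the unit simplex and $\|\cdot\|$ the $L_1$-norm. A nonnegative random vector $\boldsymbol X$ is *sparse regularly varying* with index $\alpha$ if, given $\|\boldsymbol X\|>t$, the pair $(\|\boldsymbol X\|/t,\pi(\boldsymbol X/t))$ converges in distribution as $t\to\infty$ to a pair $(R,\boldsymbol Z)$, where $R$ is Pareto$(\alpha)$. A set $\beta$ of coordinates is an *extremal direction* if $\mathbb P(\operatorname{supp}\boldsymbol Z=\beta)>0$. Any other set that occurs as the support of a projected extreme observation is a *bias direction*. Butsch and Fasen-Hartmann (2026) introduced the following model.

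**Model M.** The vectors $\boldsymbol X^{(n)}\in\mathbb R_+^{d_n}$ are sparse regularly varying with index $\alpha$, and $d_n\to\infty$. From some $n_0$ on, their norms are tail equivalent, and neither the extremal directions $\beta_1,\dots,\beta_{s^*}$ nor their probabilities depend on $n$.

The task is to estimate $s^*$ from the $k_n$ largest of $n$ observations. In fixed dimension, Meyer and Wintenberger (2023) proposed an AIC. Butsch and Fasen-Hartmann (2025) added four criteria and proved that three of them, the BICU, the BICL and the QAIC, are consistent. Their assumptions give the bias directions asymptotically equal probabilities.

For Model M, Butsch and Fasen-Hartmann (2026) proved consistency of the BICU and the BICL, and of the other criteria under gap conditions. They require that the largest bias count has a finite limit. They also search only $o_{\mathbb P}(\sqrt{\hat s_n})$ candidate models, where $\hat s_n$ is the number of observed directions. For diverging bias counts they report that the AIC fails, and they suspect that the criteria behave as in fixed dimension (their Remark 2.2(e)). This leaves the BICU, the BICL and the QAIC open.

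We show that for two of these three criteria no choice of distribution can give the suspected extension. Let $\hat\mu_n$ be the mean count of the observed bias directions, and call a model *flat* if its possible bias directions are equally likely. Under Assumption A below, which does not bound the bias counts, we prove the following.

* The BICL and the QAIC each have an explicit window of values of $\hat\mu_n$ in which they overestimate with probability tending to one. This holds in **every** model in which a positive fraction of the extremes falls on bias directions. Both windows contain every constant $\mu>1$. On either side of its window, the criterion is consistent in flat models (Theorems 3.1 and 3.2).
* The BICU is consistent in all flat models. No criterion whose likelihood penalty is below $2\log k_n-\log\log k_n-\log\log\log k_n$ by a diverging amount has this property (Theorem 3.4).
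* Without flatness, and for bounded $\hat\mu_n$, the BICU is consistent if no bias direction has an expected count above $\hat\mu_n$. This becomes false if $\hat\mu_n$ is multiplied by any constant greater than one (Theorem 3.5).

All our consistency statements allow the full range of candidate models.

The lower bounds rest on a finite-sample inequality, Theorem 2.3. It applies a correlation inequality for Schur-convex functions that goes back to Cohen and Sackrowitz (1987), who also build on Efron (1965). We include a proof of the case we need. Representing allocations by conditioned independent variables is classical, as is the study of their maxima; see Kolchin, Sevast'yanov and Chistyakov (1978) and Janson (2012). Minimal penalties were found in other problems by Hannan and Quinn (1979) and Birgé and Massart (2007), and the leading term $2\log k_n$ has the same origin as the penalty of Foster and George (1994).

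### Example

The following model will show that our bounds are sharp. Fix $s^*\ge1$, $\alpha>0$ and $\gamma\in(0,1)$, and put $B_n=\lceil((1-\gamma)^{-1/\alpha}-1)(n/k_n)^{1/\alpha}\rceil$. Let $R$, $J$ and $A$ be independent, where $R\ge 1$ is Pareto$(\alpha)$, $J$ is uniform on $\{1,\dots,s^*\}$, and $A$ is a random subset of $\{s^*+1,\dots,d_n\}$ with exactly $B_n$ elements. Define
$$\boldsymbol X^{(n)}=R\,\boldsymbol e_J+\sum_{i\in A}\boldsymbol e_i .\tag{1}$$
The noise coordinates take only the values $0$ and $1$. Nevertheless, a fraction close to $\gamma$ of the extremes falls on the bias directions $\{J\}\cup A$, and we control their probabilities through $d_n$ and the law of $A$.

### Structure of the paper

Section 2 contains the assumptions and the finite-sample inequality. Section 3 treats the BICL, the QAIC and the BICU in turn, and Section 4 concludes. All proofs are in the appendix.

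### Notation

The vectors $\boldsymbol e_i$ are the unit vectors, $x_+=\max(x,0)$ and $\mathbb N=\{1,2,\dots\}$. We write $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$, and $\xrightarrow{\mathbb P}$ for convergence in probability. An event holds *with high probability* (w.h.p.) if its probability tends to one.

## 2. Preliminaries

Let $\boldsymbol X_1^{(n)},\dots,\boldsymbol X_n^{(n)}$ be i.i.d. copies of $\boldsymbol X^{(n)}$, and let $k_n\to\infty$ with $k_n/n\to0$. Let $\tau_n$ be the $(k_n+1)$-th largest norm in the sample, and set
$$T(\beta)=\#\{i:\ \|\boldsymbol X_i^{(n)}\|>\tau_n,\ \operatorname{supp}\pi(\boldsymbol X_i^{(n)}/\tau_n)=\beta\}.$$
The positive counts, in decreasing order, are $T_1\ge\dots\ge T_{\hat s_n}$. The positive counts of the non-extremal directions are $U_1\ge\dots\ge U_{S_n}$. We put
$$N_n=U_1+\dots+U_{S_n},\qquad \hat\mu_n=N_n/S_n .$$

**Assumption A.** Model M holds, $\|\boldsymbol X^{(n)}\|$ has a continuous distribution function, and:

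(A1) $\hat s_n\xrightarrow{\mathbb P}\infty$.

(A2) $T(\beta_j)/k_n\xrightarrow{\mathbb P}p_j>0$ for $j\le s^*$, and w.h.p. these are the $s^*$ largest counts.

We call $\gamma=1-\sum_jp_j$ the *bias mass*. Thus $N_n/k_n\xrightarrow{\mathbb P}\gamma$, and w.h.p. $U_j=T_{s^*+j}$ for all $j$.

**Remark 2.1.** Apart from the continuity, which excludes ties at the threshold, Assumption A is part of Assumption T of Butsch and Fasen-Hartmann (2026). That assumption also requires $\hat s_n/k_n\xrightarrow{\mathbb P}c$ in (T1), $\hat\mu_n\xrightarrow{\mathbb P}\mu$ in (T3), and $U_1\xrightarrow{\mathbb P}q\mu<\infty$ in (T4). Its condition (T5) restricts the candidate models. Under (T1) and (T3) we have $\gamma=c\mu$.

Given $\tau_n=t$, the $k_n$ exceedances are i.i.d. with the law of $\boldsymbol X^{(n)}$ given $\|\boldsymbol X^{(n)}\|>t$. Hence, given $\tau_n$, the counts are multinomial with $k_n$ trials and means
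$$\lambda_n(\beta)=\mathbb E[T(\beta)\mid\tau_n].$$
The model is *flat* if, almost surely, all positive means of non-extremal directions are equal. Equal bias probabilities are the working model from which the criteria were derived. Flat models exist on every scale of $\hat\mu_n$ that we consider.

**Proposition 2.2.** *Let $\mu_n>1$ and $\mu_n=o(k_n)$. Then $d_n$ and the law of $A$ in (1) can be chosen so that the model is flat, Assumption A holds with bias mass $\gamma$, and*
$$\hat\mu_n=\mu_n\big(1+O_{\mathbb P}(\sqrt{\mu_n/k_n})\big).$$

Given $N_n$ and $S_n$, flat models have the stochastically smallest maximal bias count. To state this, let $M_{N,S}$ be the size of the largest block in a uniformly random partition of $N$ points into $S$ nonempty blocks.

**Theorem 2.3.** *Suppose $\|\boldsymbol X^{(n)}\|$ has a continuous distribution function. For all $x$ and all possible values $N\ge S\ge1$,*
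$$\mathbb P(U_1\ge x\mid N_n=N,\ S_n=S)\ \ge\ \mathbb P(M_{N,S}\ge x).$$
*Equality holds in flat models.*

## 3. Information criteria

For $1\le s<\hat s_n$ let
$$\bar T_s=\frac1{\hat s_n-s}\sum_{j>s}T_j,\qquad \mathcal L(s)=\sum_{j\le s}T_j\log T_j+(\hat s_n-s)\bar T_s\log\bar T_s .$$
We state the criteria of Butsch and Fasen-Hartmann (2026) without the terms that do not depend on $s$.

A criterion IC is *weakly consistent* if w.h.p. $s^*$ is its unique minimizer over $1\le s<\hat s_n$. It *overestimates* if w.h.p. $\mathrm{IC}(s^*+1)<\min_{s\le s^*}\mathrm{IC}(s)$. The first property gives consistency for every set of candidates containing $s^*$. The second rules it out for every set containing $s^*+1$.

### 3.1. Bayesian information criterion concerning the lower bound

This criterion is
$$\mathrm{BICL}(s)=-2\mathcal L(s)+s\log k_n+s\log\frac{k_n}{2\pi T_1}.$$

**Theorem 3.1.** *Suppose Assumption A holds, and let $0<\varepsilon<e$.*

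*(a) The BICL overestimates if $\gamma>0$,*
$$\hat\mu_n-1\ge(e+\varepsilon)\frac{\log\log k_n}{\log k_n}\ \text{ w.h.p.}\qquad\text{and}\qquad\hat\mu_n\sqrt{\frac{\log k_n}{k_n}}\xrightarrow{\mathbb P}0 .$$

*(b) The BICL is weakly consistent if the model is flat and*
$$\hat\mu_n-1\le(e-\varepsilon)\frac{\log\log k_n}{\log k_n}\ \text{ w.h.p.}\qquad\text{or}\qquad\hat\mu_n\sqrt{\frac{\log k_n}{k_n}}\xrightarrow{\mathbb P}\infty .$$

For $\gamma>0$, the upper end of the window corresponds to $\hat s_n\asymp\sqrt{k_n\log k_n}$ observed directions.

### 3.2. Quasi-Akaike information criterion

Here
$$\mathrm{QAIC}(s)=\sum_{j\le s}\log T_j+(\hat s_n-s)\log\bar T_s+s .$$
Let $q_0\approx3.146$ be the root greater than one of the gap function $\log q-q+2$ of Butsch and Fasen-Hartmann (2026). Put
$$\kappa=\frac1{q_0\log q_0-q_0+1}\approx0.685,\qquad\nu_n=\kappa\Big(\log k_n-\frac32\log\log k_n\Big).$$

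**Theorem 3.2.** *Suppose Assumption A holds.*

*(a) The QAIC overestimates if $\gamma>0$, $k_n^{1/3}(\hat\mu_n-1)\xrightarrow{\mathbb P}\infty$ and $\hat\mu_n-\nu_n\xrightarrow{\mathbb P}-\infty$.*

*(b) The QAIC is weakly consistent if the model is flat and either $k_n^{1/3}(\hat\mu_n-1)\xrightarrow{\mathbb P}0$ or $\hat\mu_n-\nu_n\xrightarrow{\mathbb P}\infty$.*

The regime $\hat s_n\asymp k_n$ motivates Assumption T, by analogy with the spiked covariance models of Bai, Choi and Fujikoshi (2018). For this regime we obtain the following.

**Corollary 3.3.** *Suppose Assumption A holds, $\hat s_n/k_n\xrightarrow{\mathbb P}c>0$ and $\hat\mu_n\xrightarrow{\mathbb P}\mu\in(1,\infty)$. Then $T_{s^*+1}\xrightarrow{\mathbb P}\infty$, and both the BICL and the QAIC overestimate.*

Since (T4) fails here, there is no conflict with the theorems of Butsch and Fasen-Hartmann (2026). By Proposition 2.2, the corollary disproves the suspicion in their Remark 2.2(e) for these two criteria, even in flat models.

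### 3.3. Bayesian information criterion concerning the upper bound

We compare
$$\mathrm{BICU}(s)=-2\mathcal L(s)+2s\log k_n+s\log\frac{\hat s_n}{2\pi(\hat s_n-s)}$$
with the criteria $\mathrm{IC}_a(s)=-2\mathcal L(s)+a_ns$, where $0\le a_n=O(k_n)$ is deterministic. Define
$$a_n^*=2\log k_n-\log\log k_n-\log\log\log k_n .$$

**Theorem 3.4.**

*(a) In every flat model satisfying Assumption A, the BICU is weakly consistent. So is $\mathrm{IC}_a$ if $a_n-a_n^*\to\infty$.*

*(b) Suppose $a_n-a_n^*\to-\infty$. Then there are numbers $\mu_n=2\log\log k_n+O(1)$ such that $\mathrm{IC}_a$ overestimates in every model satisfying Assumption A with $\gamma>0$ and $\hat\mu_n-\mu_n=o_{\mathbb P}(1/\log k_n)$. Flat models with these properties exist.*

In particular, the factor $2$ in the penalty of the BICU cannot be reduced. For models that need not be flat, let $\lambda_n^*$ be the largest of the means $\lambda_n(\beta)$ over the non-extremal directions.

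**Theorem 3.5.**

*(a) Suppose Assumption A holds, $\hat\mu_n=O_{\mathbb P}(1)$ and $\lambda_n^*\le\hat\mu_n$ w.h.p. Then the BICU is weakly consistent.*

*(b) For all $\mu\ge1$, $q>1$ and $\gamma\in(0,1)$, there is a model satisfying Assumption A with bias mass $\gamma$, $\hat\mu_n\xrightarrow{\mathbb P}\mu$ and $\lambda_n^*\xrightarrow{\mathbb P}q\mu$ in which the BICU overestimates.*

**Remark 3.6.**

(a) On the event $\{\lambda_n^*>1\}$, the conditional probability that $U_1$ exceeds a given constant is at least that of a binomial$(k_n,1/k_n)$ variable. It is therefore bounded away from zero for large $n$. Hence (T4) implies $\lambda_n^*\le1\le\hat\mu_n$ w.h.p. For continuous norms, Theorem 3.5(a) thus contains Theorem 3.1(a) of Butsch and Fasen-Hartmann (2026) and removes (T5) from it.

(b) If (T4) is replaced by its version for expected counts, $\lambda_n^*\xrightarrow{\mathbb P}q\mu$, then the BICU acquires a gap condition. It is consistent for $q<1$ and can fail for every $q>1$.

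## 4. Conclusion

In flat models with positive bias mass, the BICL and the QAIC are consistent when the number of bias directions diverges slowly, and again when almost all bias directions are observed only once. In between they fail, and no other distribution of the bias probabilities with the same $\hat\mu_n$ prevents this. The BICU covers the whole range in flat models, with a penalty that exceeds the minimal one by $(1+o(1))\log\log k_n$.

We have not determined the selection probabilities at the ends of the windows, or when $a_n-a_n^*$ is bounded. Apart from Theorem 2.3 the results are asymptotic, and the thresholds with iterated logarithms need not be accurate for moderate $k_n$.

## Appendix A. Proofs

We write $k=k_n$, $N=N_n$, $S=S_n$, $L=\log k$ and $L_2=\log\log k$, and we take $n$ large. From now on $c$ and $C$ are positive constants, which may depend on fixed parameters such as $K$ below. The function $m(\lambda)=\lambda/(1-e^{-\lambda})$ maps $(0,\infty)$ onto $(1,\infty)$, and $1/2\le m'\le1$.

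### A.1. Proof of Proposition 2.2

**Step 1: the directions.** For $\|\boldsymbol v\|>t$ we have $t\,\pi(\boldsymbol v/t)=((v_i-\eta)_+)_i$, where $\eta>0$ solves $\sum_i(v_i-\eta)_+=t$. For the vector (1), $\eta<1$ if and only if $R<t+1$. The direction is $\{J\}\cup A$ in that case and $\{J\}$ otherwise. Since $\|\boldsymbol X^{(n)}\|=R+B_n$, Model M holds with extremal directions $\{1\},\dots,\{s^*\}$.

**Step 2: Assumption A.** We have $\tau_n=B_n+\rho_n$, where $\rho_n=(n/k)^{1/\alpha}(1+O_{\mathbb P}(k^{-1/2}))$ is the $(k+1)$-th largest of $n$ Pareto variables. Given $\tau_n$, an exceedance falls on a bias direction with probability
$$\tilde\gamma_n=1-\big(1+(B_n+1)/\rho_n\big)^{-\alpha}=\gamma_n+O_{\mathbb P}(k^{-1/2}),$$
where $\gamma_n\to\gamma$ is deterministic. Therefore $p_j=(1-\gamma)/s^*$, $N=\gamma_nk+O_{\mathbb P}(\sqrt k)$, and
$$\lambda_n(\{j\}\cup A_0)=k\tilde\gamma_n\,\mathbb P(A=A_0)/s^* .\tag{2}$$
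Suppose $\max_{A_0}\mathbb P(A=A_0)\to0$. Then $\mathbb E\sum_jU_j(U_j-1)=o(k^2)$. Hence $U_1=o_{\mathbb P}(k)$ and $S\ge N/U_1\xrightarrow{\mathbb P}\infty$, so Assumption A holds.

**Step 3: the mean count.** Let $m(l_n)=\mu_n$, so that $l_n\le\mu_n$. Let $r$ be the smallest multiple of $s^*$ with $r\ge\gamma_nk/l_n$; then $r\to\infty$. Take $d_n$ large enough and let $A$ be uniform on $r/s^*$ distinct sets. By (2) the model is flat.

Since $N/r=l_n(1+O_{\mathbb P}(k^{-1/2}+\mu_n/k))$ and $m'\le1$, we have $m(N/r)=\mu_n(1+O_{\mathbb P}(\sqrt{\mu_n/k}))$. Given $N$, the variable $S$ is the number of cells occupied by $N$ balls thrown uniformly into $r$ cells. Its mean is
$$r\big(1-(1-1/r)^N\big)=N/m(N/r)+O(1).$$
Its variance is at most its mean, because the occupancy indicators are negatively correlated. Chebyshev's inequality gives the claim. $\square$

### A.2. Proof of Theorem 2.3

We use the theorem of Efron (1965) in its discrete form. If $Y_1,\dots,Y_p$ are independent and integer-valued with log-concave probability functions, then their joint law given their sum is stochastically increasing in the sum. Equivalently, two such conditional laws have a coupling that is ordered in every coordinate.

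**Step 1: a monotonicity property.** Let $Y_1,Y_2,\dots$ be i.i.d. Poisson variables conditioned to be positive. Let $\xi_1,\xi_2,\dots$ be uniform on $(0,1)$, independent of each other and of the $Y_i$. Put $\Sigma_S=\sum_{i\le S}Y_i$ and $W_S=\max_{i\le S}(Y_i+\xi_i)$. We claim that for every symmetric convex $F:\mathbb R^S\to\mathbb R$,
$$w\mapsto\mathbb E[F(Y_1,\dots,Y_S)\mid\Sigma_S=N,\ W_S\le w]\quad\text{is nondecreasing}\tag{3}$$
wherever it is defined. This is trivial for $S=1$, and we proceed by induction. Let
$$g(j,w)=\mathbb E[F(j,Y_1,\dots,Y_{S-1})\mid\Sigma_{S-1}=N-j,\ W_{S-1}\le w].$$
By symmetry, $\mathbb E[F\mid\Sigma_S=N,W_S=w]=g(\lfloor w\rfloor,w)$. It suffices to show that this is nondecreasing, since (3) is its average over $\{W_S\le w\}$.

Take $w<w'$ at which it is defined, and put $j=\lfloor w\rfloor$ and $j'=\lfloor w'\rfloor$. Since $S-1\le N-j'\le N-j$, the value $g(j',w)$ is also defined. The induction hypothesis for $F(j',\cdot)$ gives $g(j',w)\le g(j',w')$.

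Given $W_{S-1}\le w$, the variables $Y_1,\dots,Y_{S-1}$ are i.i.d. and at most $j$. Their probability function is proportional to $\mathbb P(Y_1=y)\min\{1,(w-y)_+\}$, which is log-concave. By Efron's theorem, their conditional laws given the sums $N-j'$ and $N-j$ have a coupling $\boldsymbol y'\le\boldsymbol y$. The vector $(j',\boldsymbol y')$ arises from $(j,\boldsymbol y)$ by moving units to a largest coordinate. Such moves cannot decrease a symmetric convex function. Hence $g(j,w)\le g(j',w)$, which proves (3).

**Step 2: change of measure.** Let $\boldsymbol V$ have the law of $(Y_1,\dots,Y_S)$ given $\Sigma_S=N$. This law is proportional to $\prod_i1/v_i!$ on $\{\boldsymbol v\in\mathbb N^S:\sum_iv_i=N\}$, whatever the Poisson parameter. Thus $\boldsymbol V$ lists the fibre sizes of a uniformly random surjection, and $\max_iV_i$ has the law of $M_{N,S}$.

Condition on $\tau_n$, on $N$ and on the set of observed bias directions, whose means we denote by $\lambda_1,\dots,\lambda_S>0$. The law of their counts is proportional to $\prod_i\lambda_i^{v_i}/v_i!$ on the same set. In a flat model this is the law of $\boldsymbol V$. In general, the conditional probability of $\{U_1<x\}$ equals
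$$\frac{\mathbb E[F(\boldsymbol V)\mathbf 1\{\max_iV_i<x\}]}{\mathbb E F(\boldsymbol V)},\qquad F(\boldsymbol v)=\sum_\sigma\prod_i\lambda_{\sigma(i)}^{v_i},$$
where $\sigma$ runs over all permutations. The function $F$ is symmetric and convex. We may assume that $x$ is an integer, and then $\{\max_iY_i<x\}=\{W_S\le x\}$. By (3), the ratio is at most $\mathbb P(\max_iV_i<x)$. $\square$

### A.3. Auxiliary results

For $\mu>1$ let $\lambda=m^{-1}(\mu)$ and $\theta=\lambda/\mu=1-e^{-\lambda}$. Let $Y$ be Poisson$(\lambda)$ conditioned to be positive. Then
$$\mathbb EY=\mu,\qquad\operatorname{Var}Y=\mu(1+\lambda-\mu)\le\mu,\qquad\mu-1\le\lambda\le\min\{\mu,2(\mu-1)\}.\tag{4}$$
For $\mu=1$ let $Y=1$. Define
$$\Lambda(\mu,x)=\frac k\mu\,\mathbb P(Y\ge x),\qquad h(x,\mu)=x\log\frac x\mu-x+\mu,\qquad\varphi(z)=z-1-\log z,$$
and
$$H_n=h(U_1,\hat\mu_n),\qquad\chi_n^2=\sum_{j\le S}(U_j-\hat\mu_n)^2/\hat\mu_n .$$

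**Lemma A.1.** *Suppose Assumption A holds. Let $I_n\subseteq[1,\infty)$ be deterministic sets with $\hat\mu_n\in I_n$ w.h.p., and let $x_n$ be deterministic functions on $I_n$.*

*(a) If $\gamma>0$ and $\inf_{\mu\in I_n}\Lambda(\mu,x_n(\mu))\to\infty$, then $U_1\ge x_n(\hat\mu_n)$ w.h.p.*

*(b) If the model is flat and $\sup_{\mu\in I_n}\Lambda(\mu,x_n(\mu))\to0$, then $U_1<x_n(\hat\mu_n)$ w.h.p.*

*(c) If the model is flat, $S\ge2$ and $\psi\ge0$, then $\mathbb E[\sum_j\psi(U_j)\mid N,S]\le6S\,\mathbb E\psi(Y)$, where $Y$ has mean $N/S$. In particular, $\chi_n^2/S=O_{\mathbb P}(1)$.*

*Proof.* Fix $N>S\ge2$; the case $N=S$ is trivial. In Section A.2 take the $Y_i$ with mean $\mu=N/S$. Put $p=\lfloor S/2\rfloor$ and $\sigma^2=\operatorname{Var}\Sigma_S$. The law of $(V_1,\dots,V_p)$ has density
$$\mathbb P\Big(\Sigma_{S-p}=N-\sum_{i\le p}v_i\Big)\Big/\mathbb P(\Sigma_S=N)$$
with respect to that of $(Y_1,\dots,Y_p)$.

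We use three facts from Bobkov, Marsiglietti and Melbourne (2022, Corollary 4.3, Theorem 1.1 and Proposition 3.1):

* Sums of independent log-concave integer variables are log-concave.
* A log-concave integer variable with variance $v$ has no atom larger than $2/\sqrt{1+4v}$.
* An integer variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$.

The numerator is thus at most $2/\sqrt{1+2\sigma^2}$. Since $\mathbb E\Sigma_S=N$, log-concavity and Jensen's inequality show that $\log\mathbb P(\Sigma_S=N)$ is at least minus the entropy of $\Sigma_S$. So the density is at most $2\sqrt{\pi e}<6$.

As $\boldsymbol V$ is exchangeable, this gives the inequality in (c), and the statement on $\chi_n^2$ follows from (4). It also gives
$$\mathbb P(M_{N,S}\ge x)\le6S\,\mathbb P(Y\ge x),\qquad\mathbb P(M_{N,S}<x)\le6\exp(-p\,\mathbb P(Y\ge x)).$$
We have $\gamma k/(2\hat\mu_n)\le S\le k/\hat\mu_n$ w.h.p., so Theorem 2.3 yields (a) and (b). $\square$

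**Increments of the criteria.** For a smooth convex $f$ let $D(x,y)=f(x)-f(y)-f'(y)(x-y)$ and
$$\mathcal L_f(s)=\sum_{j\le s}f(T_j)+(\hat s_n-s)f(\bar T_s).$$
For $f(x)=x\log x$ we get $D=h$ and $\mathcal L_f=\mathcal L$. For $f=-\log$ we get $D(x,y)=\varphi(x/y)$ and $\mathrm{QAIC}(s)=s-\mathcal L_f(s)$.

If positive numbers $z_i$ have mean $\bar z$, then $\sum_i(f(z_i)-f(\bar z))=\sum_iD(z_i,\bar z)\le\sum_iD(z_i,y)$ for every $y>0$. Applied to $T_s$ and $\hat s_n-s$ copies of $\bar T_s$, this gives
$$D(T_s,\bar T_{s-1})\le\mathcal L_f(s)-\mathcal L_f(s-1)\le D(T_s,\bar T_s).\tag{5}$$
We work on the event that $U_j=T_{s^*+j}$ for all $j$, and write $\bar U_t=\bar T_{s^*+t}$. For $1\le t<S$, the same identity and the convexity of $D(\cdot,\hat\mu_n)$ give
$$G_t:=\mathcal L_f(s^*+t)-\mathcal L_f(s^*)=\sum_{j\le t}D(U_j,\hat\mu_n)+(S-t)D(\bar U_t,\hat\mu_n)\le\sum_{j\le S}D(U_j,\hat\mu_n).\tag{6}$$

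**Lemma A.2.** *Suppose Assumption A holds.*

*(a) The BICU, the BICL, the QAIC and $\mathrm{IC}_a$ are w.h.p. strictly decreasing on $\{1,\dots,s^*\}$.*

*(b) Let $b_n=L$ for the BICU, $b_n=L/2$ for the BICL and $b_n=a_n/2$ for $\mathrm{IC}_a$. The criterion overestimates if $H_n-b_n\xrightarrow{\mathbb P}\infty$. It is weakly consistent if $H_n-b_n\xrightarrow{\mathbb P}-\infty$ and $\chi_n^2/S=O_{\mathbb P}(1)$.*

*Proof.* (a) For $2\le s\le s^*$ we have w.h.p. $T_s\ge ck$ and $\bar T_{s-1}\le k/S$. Hence $\varphi(T_s/\bar T_{s-1})$ and $h(T_s,\bar T_{s-1})/k$ tend to infinity in probability. By (5), the increments of $\mathcal L_f$ exceed those of the penalties.

(b) From $s^*$ to $s^*+1$ the penalty grows by $2b_n+O_{\mathbb P}(1)$, while $G_1\ge H_n$. Together with (a), this proves the first claim. From $s^*$ to $s^*+t$ the penalty grows by at least $t(2b_n-O_{\mathbb P}(1))$, uniformly in $t$. For the second claim it therefore suffices to show
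$$G_t\le t\,(H_n+4\chi_n^2/S),\qquad1\le t<S.$$
We use $h(x,\mu)\le(x-\mu)^2/\mu$.

**Case 1:** $t>S/2$. By (6), $G_t\le\chi_n^2\le2t\chi_n^2/S$.

**Case 2:** $t\le S/2$. Let $j\le t$. If $U_j\ge\hat\mu_n$, then $h(U_j,\hat\mu_n)\le H_n$. Otherwise at least $S/2$ counts are at least as far from $\hat\mu_n$ as $U_j$, so $h(U_j,\hat\mu_n)\le2\chi_n^2/S$. Finally, the Cauchy–Schwarz inequality gives
$$(S-t)h(\bar U_t,\hat\mu_n)\le\frac{\big(\sum_{j\le t}(U_j-\hat\mu_n)\big)^2}{(S-t)\hat\mu_n}\le\frac{2t\chi_n^2}S .$$
Inserting these bounds in (6) completes the proof. $\square$

**Tail estimates.** By Stirling's formula and (4), uniformly in $\mu>1$ and $y\in\mathbb N$,
$$\mathbb P(Y=y)=\theta^{y-1}e^{-\lambda}\frac{\mu^y}{y!}\asymp\theta^{y-1}y^{-1/2}e^{-h(y,\mu)} .\tag{7}$$
Let $x>\mu$ and $\ell=\lceil x\rceil$. Then $h(x,\mu)\le h(\ell,\mu)\le h(x,\mu)+\log(\ell/\mu)$. From $\ell$ on, the ratio of consecutive probabilities is at most $\mu/x$. Hence
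$$c\,k\,\theta^xx^{-3/2}e^{-h(x,\mu)}\ \le\ \Lambda(\mu,x)\ \le\ C\,\frac k\mu\,\theta^{x-1}\frac{\sqrt x}{x-\mu}\,e^{-h(x,\mu)} .\tag{8}$$
For $\mu=1$ and $x>1$ we have $\Lambda(\mu,x)=0$.

For $L/4\le u\le2L$ let $x=x(\mu,u)>\mu$ solve $h(x,\mu)=u$. Thus $H_n\ge u$ if and only if $U_1\ge x(\hat\mu_n,u)$. From $(x-\mu)^2/(2x)\le h(x,\mu)\le(x-\mu)^2/\mu$ we obtain
$$\sqrt{u\mu}\le x-\mu\le2u+\sqrt{2u\mu},\qquad\frac{\sqrt x}{x-\mu}\le u^{-1/2}+(u\mu)^{-1/4}.\tag{9}$$
Evaluating $h(\cdot,\mu)$ at constant multiples of $L/L_2$ shows that, uniformly,
$$x\asymp L/L_2\ \text{ for }1\le\mu\le\sqrt L,\qquad x\sim u/L_2\ \text{ for }1\le\mu\le2 .\tag{10}$$

### A.4. Proof of Theorem 3.1

Fix $K\in\mathbb R$, and put $u=L/2+K$, $x=x(\mu,u)$ and $\Lambda=\Lambda(\mu,x)$. By Lemmas A.1 and A.2, it suffices to show that, for each $K$, $\Lambda\to\infty$ uniformly in the range of (a) and $\Lambda\to0$ uniformly in the ranges of (b). Here and below, a condition of convergence in probability places $\hat\mu_n$ w.h.p. in a deterministic range on which the convergence is uniform.

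**Case 1:** $1<\mu\le2$. The definition of $x$ reads $(e\mu/x)^x=e^{\mu-u}$. Put $z=\theta x/(e\mu)$. Then $ke^{-u}\theta^x=e^{\mu-2K}z^x$, and (8) and (10) give
$$c\,x^{-3/2}z^x\le\Lambda\le C\,xz^{x-1},\qquad z=(1+o(1))\,\frac\lambda{\mu^2}\,\frac L{2eL_2}.$$
If $\mu-1\le(e-\varepsilon)L_2/L$, then $\lambda\le2(\mu-1)$ implies $z\le1-\delta$ for some $\delta>0$. Since $x\to\infty$, we get $\Lambda\to0$.

The ratio $\lambda/\mu^2$ is asymptotic to $2(\mu-1)$ as $\mu\downarrow1$, and it is bounded away from zero on compact subsets of $(1,2]$. So $\mu-1\ge(e+\varepsilon)L_2/L$ implies $z\ge1+\delta$ for some $\delta>0$, and $\Lambda\to\infty$.

**Case 2:** $2\le\mu\le k^{1/4}$. By (4), $-\log\theta\le2e^{1-\mu}$. Moreover $xe^{-\mu}=o(L)$ uniformly, by (10) for $\mu\le\sqrt L$ and by (9) otherwise. Hence $\theta^x=k^{-o(1)}$. Since $x\le Ck^{1/4}$, (8) gives $\Lambda\ge k^{1/8-o(1)}$.

**Case 3:** $\mu\ge k^{1/4}$. By (8) and (9), $\Lambda\le C\sqrt{k/L}/\mu$. Put $w=\sqrt{\mu/L}$. The interval $[x,x+w]$ contains at least $w/2$ integers $y$. By (9), each of them satisfies $y\le2\mu$, $\theta^y\ge1/2$ and
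$$h(y,\mu)\le u+w(y-\mu)/\mu\le u+C .$$
Summing (7) over these $y$ gives $\Lambda\ge c\sqrt{k/L}/\mu$. Thus $\Lambda\asymp\sqrt{k/L}/\mu$, which settles the remaining ranges of (a) and (b). $\square$

### A.5. Proof of Theorem 3.2 and Corollary 3.3

We have $\varphi(q_0)=1$ and $h(q_0\mu,\mu)=\mu/\kappa$. Let $\psi_n(\mu)=k\mu^{-3/2}e^{-\mu/\kappa}$. Then $\psi_n(\nu_n)\asymp1$. Consequently $\psi_n(\mu)\to\infty$ if $\mu-\nu_n\to-\infty$, and $\psi_n(\mu)\to0$ if $\mu-\nu_n\to\infty$. By Lemma A.2(a) we only have to consider
$$\mathrm{QAIC}(s^*+t)-\mathrm{QAIC}(s^*)=t-G_t,\qquad 1\le t<S,$$
where $G_t$ is formed with $f=-\log$.

(a) Put $\ell=\lfloor q_0\mu\rfloor+1$. If $\mu\le5/4$, then $\ell=4$, and (4) and (7) give $\Lambda(\mu,\ell)\ge ck(\mu-1)^3$. If $\mu\ge5/4$, then $\ell\le5\mu$, $\theta^\ell\ge(1-e^{1-\mu})^{5\mu}\ge c$ and $h(\ell,\mu)\le\mu/\kappa+\log5$. In that case (7) gives $\Lambda(\mu,\ell)\ge c\psi_n(\mu)$. By Lemma A.1(a), $U_1>q_0\hat\mu_n$ w.h.p. Hence $G_1\ge\varphi(U_1/\hat\mu_n)>1$ w.h.p.

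(b) **Case 1:** $k^{1/3}(\hat\mu_n-1)\xrightarrow{\mathbb P}0$. For $\mu\le2$, (4) and (8) give $\Lambda(\mu,4)\le Ck(\mu-1)^3$. So $U_1\le3$ w.h.p. by Lemma A.1(b). By (5), every increment of $G_t$ is then at most $\varphi(3)<1$.

**Case 2:** $\hat\mu_n-\nu_n\xrightarrow{\mathbb P}\infty$. Fix $K\ge1$ and let $x=q_0(\mu-5K)$. By convexity, $h(x,\mu)\ge\mu/\kappa-5Kq_0\log q_0$. Thus $\Lambda(\mu,x)\le C\psi_n(\mu)$ by (8), and Lemma A.1(b) gives
$$U_1<q_0(\hat\mu_n-5K)\quad\text{w.h.p.}\tag{11}$$
For $y\ge1$ we have $1/y\le1/(y+1)+3/((y+1)(y+2))$. Hence, for $\mu\ge2$ and an absolute constant $C_0$,
$$\mathbb E\varphi(Y/\mu)=\mathbb E\log(\mu/Y)\le\mu\,\mathbb E[1/Y]-1\le\theta^{-2}(1+3/\lambda)-1\le C_0/\mu .$$
By (6), Lemma A.1(c) and Markov's inequality, $\max_tG_t<KS/\hat\mu_n$ with probability at least $1-6C_0/K-o(1)$. On this event, $G_t<t$ for $t\ge KS/\hat\mu_n$.

For $t<KS/\hat\mu_n$ we have w.h.p. $t\le S/2$, and (11) gives
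$$\hat\mu_n-\bar U_t\le\frac t{S-t}(U_1-\hat\mu_n)\le2K(q_0-1)<5K .$$
Therefore $1\le U_t/\bar U_t<q_0$. By (5), all increments of $G_t$ in this range are less than one, so again $G_t<t$. Letting $K\to\infty$ proves (b).

In Corollary 3.3 the bias mass is positive, so part (a) of Theorems 3.1 and 3.2 applies. For fixed $x$, $\Lambda(\cdot,x)$ is of order $k$ in a neighbourhood of $\mu>1$. Hence $U_1\xrightarrow{\mathbb P}\infty$ by Lemma A.1(a). $\square$

### A.6. Proof of Theorem 3.4

Note that $e^{a_n^*/2}=k/\sqrt{LL_2}$.

(a) For both criteria $b_n-a_n^*/2\to\infty$. Choose $\omega_n\to\infty$ with $\omega_n\le L_2$ such that $u=a_n^*/2+\omega_n$ satisfies $b_n-u\to\infty$. Let $x=x(\mu,u)$. We claim that, uniformly in $\mu>1$,
$$\frac{\theta^{x-1}}\mu\cdot\frac{\sqrt x}{x-\mu}\le\frac C{\sqrt{LL_2}} .\tag{12}$$

**Case 1:** $\mu>\sqrt L$. By (9), the left-hand side is at most $CL^{-3/4}$.

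**Case 2:** $\mu\le\sqrt L$. By (10), the second factor is at most $C\sqrt{L_2/L}$. The first factor is at most $2/L_2$. This is clear for $\mu\ge L_2/2$, and for smaller $\mu$ it follows from
$$\theta^{x-1}\le\exp(-(x-1)e^{-\mu})\le\exp(-c\sqrt L/L_2).$$

By (8) and (12), $\Lambda(\mu,x)\le Ce^{-\omega_n}$. So $H_n<u$ w.h.p. by Lemma A.1(b), and Lemmas A.1(c) and A.2(b) give weak consistency.

(b) Choose $\omega_n\to\infty$ with $\omega_n\le L_2$ such that $u=a_n^*/2-\omega_n$ satisfies $u-a_n/2\to\infty$. Implicit differentiation gives $\partial x/\partial\mu=(x/\mu-1)/\log(x/\mu)\ge1$. Hence there is a $\mu_n\in[2L_2,2L_2+1]$ for which $\ell=x(\mu_n,u)$ is an integer. By (10), $\ell\asymp L/L_2$.

For $|\mu-\mu_n|\le1/L$ we have $|h(\ell,\mu)-u|\le\ell/L\to0$ and $\theta^\ell\ge1-\ell e^{1-\mu}\to1$. By (7),
$$\Lambda(\mu,\ell)\ge c\,\frac k{L_2}\sqrt{\frac{L_2}L}\,e^{-u}=c\,e^{\omega_n}\to\infty .$$
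Lemma A.1(a) gives $H_n\ge u-1$ w.h.p., so $\mathrm{IC}_a$ overestimates by Lemma A.2(b). Proposition 2.2 supplies the flat models. $\square$

### A.7. Proof of Theorem 3.5

(a) The variable $\bar\lambda=\max(1,\lambda_n^*)$ is a function of $\tau_n$, and $\bar\lambda\le\hat\mu_n\le U_1$ w.h.p. Hence $\bar\lambda=O_{\mathbb P}(1)$ and $H_n\le h(U_1,\bar\lambda)$ w.h.p. Fix $K$ and let $\ell=\lceil x(\bar\lambda,L-K)\rceil$. Summing over the non-extremal directions,
$$\mathbb P(U_1\ge\ell\mid\tau_n)\le\sum_\beta\frac{\lambda_n(\beta)^\ell}{\ell!}\le\frac{k\bar\lambda^\ell}{\ell!}\le\frac{k\,e^{\bar\lambda-h(\ell,\bar\lambda)}}{\sqrt\ell}\le\frac{e^{\bar\lambda+K}}{\sqrt\ell}\xrightarrow{\mathbb P}0 .$$
Thus $H_n-L\xrightarrow{\mathbb P}-\infty$.

Next, $\chi_n^2=\sum_jU_j^2/\hat\mu_n-N\le\sum_jU_j(U_j-1)$, so $\mathbb E[\chi_n^2\mid\tau_n]\le\bar\lambda\,\mathbb E[N\mid\tau_n]$. Given $\tau_n$, the variable $N$ is binomial, and $N\ge S\xrightarrow{\mathbb P}\infty$. Markov's inequality gives $\mathbb E[N\mid\tau_n]\xrightarrow{\mathbb P}\infty$, and Chebyshev's inequality then gives $\mathbb E[N\mid\tau_n]\le2N=2\hat\mu_nS$ w.h.p. Hence $\chi_n^2/S=O_{\mathbb P}(1)$, and Lemma A.2(b) applies.

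(b) Start from the model of Section A.1 with $\mu_n=\mu+1/L$. Give $A$ a further $\lceil k/L\rceil$ possible values, each with probability $s^*q\mu/(\gamma k)$, and rescale the old probabilities by a common factor $1-O(1/L)$. Assumption A holds by Step 2 of that section.

By (2), the new directions have a common mean $\lambda_n'\xrightarrow{\mathbb P}q\mu$, and the old ones have means at most $\mu+o_{\mathbb P}(1)$. Hence $\lambda_n^*\xrightarrow{\mathbb P}q\mu$. The new directions receive $O_{\mathbb P}(k/L)$ observations. The remaining $\gamma k(1+o_{\mathbb P}(1))$ bias observations are uniform on the old directions. So the argument of Step 3 gives $\hat\mu_n\xrightarrow{\mathbb P}\mu$.

Fix $K$ and $\mu<\mu'<\mu''<q\mu$, and let $\ell=\lceil x(\mu',L+K)\rceil\asymp L/L_2$. Then $h(\ell,\mu')\le L+K+\log\ell$ and $\ell^2/k\to0$. Condition on a value of $\tau_n$ with $\mu''\le\lambda_n'\le q\mu+1$. Each new direction has count $\ell$ with probability
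$$(1+o(1))\,e^{-\lambda_n'}\frac{(\lambda_n')^\ell}{\ell!}\ \ge\ \frac ck\Big(\frac{\mu''}{\mu'}\Big)^\ell\ell^{-3/2}.$$
There are at least $k/L$ new directions, so the sum of these probabilities tends to infinity. For multinomial counts, the probability that all are below $\ell$ is at most the product of the individual probabilities (Mallows, 1968). Hence $U_1\ge\ell$ w.h.p., and $H_n\ge h(\ell,\mu')\ge L+K$ w.h.p. Since $K$ is arbitrary, the BICU overestimates by Lemma A.2(b). $\square$
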